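# A Sharp Threshold for Polynomial-Time Planning in Factored POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when near-optimal planning in a factored POMDP takes time polynomial in the number of state variables. For variables that interact through noisy sensors we find the exact threshold, which is a percolation threshold. Below it planning is polynomial for every reward function. Above it planning is as hard as learning parity with noise, even when the reward depends on one variable. For variables that interact through their transitions we locate the threshold within a constant factor. The main tool is a deterministic algorithm that approximates the whole posterior, on any bounded-degree graph, wherever information percolation has exponentially small cluster tails.

## 1 INTRODUCTION

In a partially observable Markov decision process, or POMDP, an agent acts on the basis of noisy observations of a hidden state. The conditional distribution of that state is called the belief state. Given samples from belief states, the sparse sampling algorithm of Kearns, Mansour and Ng [12] selects near-optimal actions at a cost independent of the numbers of states and observations. In a factored POMDP the state consists of $n$ variables, and the difficulty lies in producing the samples.

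Boyen and Koller [5] approximated the belief state by a product over classes of variables. They observed that noise contracts KL-divergence and that conditioning does not increase it on average. McAllester and Singh [13] converted this into a planning guarantee, with a running time still exponential in $n$. They asked for conditions under which planning is truly polynomial in $n$, and suggested that a reward built from local terms might be one. Later work has not, to our knowledge, identified the boundary. The block particle filter of Rebeschini and van Handel [16] controls local marginals under a strong mixing condition, at a cost exponential in the block size. The planner of Golowich, Moitra and Rohatgi [9] is quasipolynomial in the number of states.

There is an obstacle even when the state never changes. Suppose that the variables are random signs on a graph of maximum degree $d$, and that each edge reports the product of its endpoints, flipped with probability $\xi<1/2$. The belief state is an Ising model. For worst-case observations, sampling it is NP-hard once $(d-1)(1-2\xi)>1$ [18]. Correlation decay algorithms with worst-case guarantees, such as those of Weitz [19] and of Gamarnik and Katz [8], therefore cannot pass this point.

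However, the analysis of McAllester and Singh requires accuracy only on average over observations generated by the POMDP. On average, correlations decay up to the much larger Kesten–Stigum bound $(d-1)(1-2\xi)^2=1$. This follows from the information percolation theorems of Polyanskiy and Wu [15] and of Abbe and Boix-Adserà [1], which extend ideas of Evans and Schulman [7]. These theorems do not supply an efficient algorithm. They permit one to ignore observations beyond distance $O(\log n)$, but a ball of that radius can be the whole graph. Algorithms that reach thresholds of this kind have recently been found for particular random ensembles. Examples are counting for the antiferromagnetic Ising model on random regular graphs [3], sampling the Sherrington–Kirkpatrick model [6], and sampling Potts models on sparse random graphs to within $o(n)$ in divergence [11].

Here we make information percolation algorithmic, for arbitrary bounded-degree graphs and arbitrary sensors. To absorb an observation we compute two small belief states, one that includes all the variables read by the sensor and one that does not. We then blend them, using the contraction coefficient of the sensor as the weight. With this weight the error of the algorithm obeys the same recursion as a percolation probability. In the example above, this samples the posterior in polynomial time, with inverse-polynomial expected error in total variation, up to the Kesten–Stigum bound on every graph.

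In summary, suppose that the variables evolve independently, that each sensor reads $k$ variables and contracts divergence by a factor $\theta$, and that each variable is read by $d$ sensors. Then planning with horizon $H$ is polynomial if

$$\bigl(1-(1-\theta)^H\bigr)(k-1)(d-1)<1,$$

and is cryptographically hard if the inequality is reversed. If the variables are instead coupled by their transitions, the threshold is at $\theta=\Theta(1/kd)$. In both settings, locality of the reward is neither necessary nor sufficient.

## 2 Problem Definition and Notation

A state $s=(s^1,\dots,s^n)$ consists of $n$ variables, each with at most $q$ values. The initial values are independent. Given $s$ and an action $a\in A$, the next values are independent, and that of variable $i$ depends only on $a$ and on a set of *parents* of $i$.

After each transition the agent observes the readings of a collection of sensors. The readings are independent given the new state, and sensor $e$ depends only on the variables in its *scope* $N(e)$. Every variable has one *private* sensor, which reads that variable alone. Private sensors are unrestricted, and may be perfect or useless. All other sensors are called *shared*.

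These distributions are given by tables of total size $L$. The reward $R(s,a)\in[0,1]$ is an arbitrary function given by a subroutine. For $k,d\ge2$ we consider two kinds of POMDP with *degrees* $(k,d)$.

- In a *sensor-coupled* POMDP each variable is its own only parent. Every shared sensor reads at most $k$ variables, and every variable is read by at most $d$ shared sensors. A *grid* POMDP is the special case in which the variables and shared sensors are the vertices and edges of a subgraph of $\mathbb Z^2$.
- In a *transition-coupled* POMDP there are no shared sensors. Every variable has at most $k$ parents and is a parent of at most $d$ variables.

A history $\rho$ is a sequence of action-observation pairs, and $\beta(\rho)$ is its belief state. A policy $\mu$ maps histories to distributions over actions. We write $V^\mu(\rho)$ and $V^*(\rho)$ for its value and the optimal value, and $E^\mu_{|\rho|=t}$ for expectation over $t$ steps of $\mu$ in the true POMDP. In the discounted problem $\gamma<1$ and $V_{\max}=1/(1-\gamma)$. In the problem with horizon $H$ the agent acts at times $0,\dots,H$, and we put $\gamma=1$ and $V_{\max}=H+1$.

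We count arithmetic operations and calls to $R$. Our recursions only add, multiply and divide nonnegative numbers, so floating point arithmetic with polynomially many bits suffices. If a normalizing constant is zero, the resulting distribution is taken to be uniform.

## 3 The Planning Algorithm

The outer layer of the planner is that of [13]. Let $\hat\beta$ assign a distribution on states to every history. This defines an MDP $\hat M$ on histories, with values $\hat V$. To simulate action $a$ at $\rho$, draw $s$ from $\hat\beta(\rho)$, collect $R(s,a)$, generate a next state and an observation $o$, and move to $\rho;\langle a,o\rangle$.

**Theorem 1 (Kearns et al. [12])** *For every $\delta>0$ there is a stochastic policy $\mathcal A^\delta$ with $\hat V^{\mathcal A^\delta}(\rho)\ge\hat V^*(\rho)-\delta$ for all $\rho$. The number of simulated steps and other operations per decision depends only on $\delta$, $|A|$, and $\gamma$ or $H$.*

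The original statement is for discounted, deterministic rewards. A random reward can be stored in the next state and paid a step later. A finite horizon is handled by rescaling the reward at each time.

Our contribution is the construction of $\hat\beta$. We give one for each kind of POMDP.

### 3.1 The blending recursion

A *static problem* consists of independent variables $X_1,\dots,X_n$ and one reading $Y_e\sim O_e(\cdot|X_{N(e)})$ of each sensor. Private sensors, shared sensors and degrees are as in a sensor-coupled POMDP. Fix the readings $y$, a weight $p\in(0,1)$ and an integer $K\ge1$. For a set $S$ of variables and a set $F$ of sensors we define an approximation $Q_{S,F}$ to $P(X_S|y_F)$.

If $|S|>K$, or if no sensor in $F$ reads a variable in $S$, then $Q_{S,F}$ is the prior of $X_S$. Otherwise let $e$ be the first such sensor and put $S'=S\cup N(e)$. Compute $Q^0=Q_{S,F-e}$ and $Q^1=Q_{S',F-e}$ recursively, and return

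$$Q_{S,F}(x_S)\;\propto\;\bigl[(1-p)\,Q^0(x_S)+p\,Q^1(x_S)\bigr]\sum_{x_{S'\setminus S}}Q^1(x_{S'\setminus S}|x_S)\,O_e(y_e|x_{N(e)}).\tag{1}$$

Let $Q_v(\cdot|x_{<v},y)$ be the result for $S=\{v\}$ and the set of all sensors, after the priors of $X_1,\dots,X_{v-1}$ have been replaced by point masses at $x_{<v}$. The *blended posterior* is

$$Q(x|y)=\prod_v Q_v(x_v|x_{<v},y).$$

A sensor-coupled POMDP becomes a static problem once the actions are fixed. The variable $X_i$ is the whole trajectory of $s^i$, and $Y_e$ is the whole sequence of readings of $e$. We let $\hat\beta(\rho)$ be the distribution of the final state under the blended posterior.

### 3.2 The cone recursion

For a transition-coupled POMDP, fix a sequence of $t$ actions and unroll the process into a Bayesian network. Node $v=(i,\tau)$ has value $X_v$, private reading $Y_v$ (trivial if $\tau=0$), and *lag* $\ell(v)=t-\tau$.

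A *pattern* $\sigma$ declares each node hidden, sensed or pinned. The evidence $Z_v$ at that node is then a constant, $Y_v$ or $X_v$ respectively. We write $G_v(z_v|x_v)$ for its conditional distribution and $Z^\sigma$ for all the evidence.

Fix a window $W\ge1$. We define an approximation $Q_r(v,\sigma)$ to $P(X_v|Z^\sigma)$, as a function of the evidence, by recursion on $r$. If $v$ is pinned it is the point mass at the pinned value. Otherwise, if $r=0$ or $\ell(v)\ge W$, it is uniform.

In the remaining case list $v$ and its descendants in order of time as $v=v_0,v_1,\dots,v_m$. Obtain $\sigma_j$ from $\sigma$ by hiding $v_j,\dots,v_m$ and, if $j\ge1$, pinning $v$. Let $u_{j1},u_{j2},\dots$ be the parents of $v_j$, and let $\sigma_{ji}$ be $\sigma_j$ with the first $i-1$ of these pinned. The product

$$\prod_i Q_{r-1}(u_{ji},\sigma_{ji})(x_{u_{ji}})$$

is a joint distribution on the parents, in which each factor is evaluated with the earlier parents pinned to their values. Applying the transition table of $v_j$ gives a distribution $\pi_j$ on $X_{v_j}$. For a node at time zero we use its initial distribution. When $j\ge1$ the result depends on the value $x$ to which $v$ is pinned, and we write $\pi_j^x$. Return

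$$Q_r(v,\sigma)(x)\;\propto\;\pi_0(x)\,G_v(z_v|x)\prod_{j=1}^m\sum_{x'}\pi_j^x(x')\,G_{v_j}(z_{v_j}|x'),\tag{2}$$

where $G$ and $z$ refer to the original pattern $\sigma$.

To sample from $\hat\beta(\rho)$, begin with all nodes sensed. Draw the $n$ nodes of lag zero in turn from $Q_r$, pinning each after it is drawn.

## 4 Summary of the Analysis

We first need a measure of noise. Let $D$ denote KL-divergence, with natural logarithms. A channel $G$ is *$\theta$-contracting* if $D(PG\|QG)\le\theta D(P\|Q)$ for all input distributions $P$ and $Q$.

A channel that is $\eta$-mixing in the sense of [5, 13], meaning that any two rows have overlap at least $\eta$, is $(1-\eta)$-contracting [5]. In particular, a channel that outputs a blank with probability $1-\theta$ is $\theta$-contracting. Contraction can be much stronger than mixing suggests: flipping a bit with probability $\xi$ is $(1-2\xi)^2$-contracting [2].

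In *$p$-percolation* every sensor is independently *open* with probability $p$. The cluster $C(v)$ is the set of variables joined to $v$ through scopes of open sensors.

**Theorem 2** *(Subcritical Inference) Consider a static problem with degrees $(k,d)$ whose shared sensors are $p$-contracting. The blended posterior can be evaluated deterministically, and sampled, in $\mathrm{poly}(L)\,2^{(d+1)K}q^{K+k}$ operations, and*

$$E_Y\,D\bigl(P(\cdot|Y)\,\|\,Q(\cdot|Y)\bigr)\;\le\;(K+k)\ln q\;\sum_v\Pr\nolimits_p\bigl(|C(v)|>K\bigr).$$

*In particular, fix $q,k,d,p$ with $p(k-1)(d-1)<1$, or with $p<1/2$ for grids. Then expected divergence $\epsilon$ is achieved in time polynomial in $L$ and $1/\epsilon$.*

No symmetry is assumed, and the tables may contain zeros.

We call a sensor-coupled POMDP $\theta$-contracting if its shared sensors are. Its transitions are unrestricted. We call a transition-coupled POMDP $\theta$-contracting if, under every action, the channel from the parents of each variable to its next value is.

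Planning is *polynomial* for a class if for each $q$ there is an exponent $c$ such that, for every $\delta>0$, a policy with initial value within $\delta$ of optimal can select each action in $O(L^c)$ operations. Only the hidden constant may depend on $\delta$, $|A|$ and $\gamma$.

The problem of *learning parity with noise* (LPN) is to recover a uniform $\alpha\in\mathbb F_2^N$ from polynomially many samples $(g_i,\langle g_i,\alpha\rangle+\nu_i)$. Here the $g_i$ are uniform and the $\nu_i$ are independent bits equal to one with a constant probability $\xi\in(0,1/2)$. Its intractability is a standard cryptographic assumption [4].

Planning is *LPN-hard* for a class if, for some constants $q$ and $\delta>0$, a $\delta$-optimal policy computable in randomized polynomial time from the model and the history would solve LPN in polynomial time. All our hard instances have two actions, and their reward depends only on the action and one state variable.

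**Theorem 3** *(Critical Horizon) Fix $k,d\ge2$, $\theta\in(0,1)$ and $H\ge1$, and let $p=1-(1-\theta)^H$. For $\theta$-contracting sensor-coupled POMDPs with degrees $(k,d)$ and horizon $H$, planning is*

- *polynomial if $p(k-1)(d-1)<1$, and*
- *LPN-hard if $p(k-1)(d-1)>1$.*

*For grid POMDPs it is polynomial if $p<1/2$ and LPN-hard if $p>1/2$.*

**Theorem 4** *(Tracking) Fix $k,d\ge2$ and $\theta\in(0,1)$. For discounted $\theta$-contracting transition-coupled POMDPs with degrees $(k,d)$, planning is*

- *polynomial if $4\theta kd<1$, and*
- *LPN-hard, with $\gamma=1/2$, if $\theta(k-1)(d-1)>1$.*

*If $4\theta k\max(d,|A|)<1$, then a planner $\mathcal A$ with polynomial cost per decision, independent of $t$, satisfies*

$$E^{\mathcal A}_{|\rho|=t}\bigl[V^*(\rho)-V^{\mathcal A}(\rho)\bigr]\le\delta\qquad\text{for all }t\ge0.$$

Sections 5 and 6 analyze the two recursions. Section 7 proves the hardness statements.

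## 5 Near Optimality Below the Critical Horizon

In this section we prove theorem 2 and the positive half of theorem 3. We use the joint convexity of $D$ and the chain rule

$$D(P_{UY}\|Q_{UY})=D(P_Y\|Q_Y)+E_{y\sim P}\,D(P_{U|y}\|Q_{U|y}).$$

As in [5], the chain rule shows that the expected divergence between two posteriors is at most the divergence between the joint distributions.

The following lemma is the main step. Its right side has the form of the recursion that Polyanskiy and Wu [15] obtain for mutual information. The blend is what makes the error of an algorithm satisfy it.

**Lemma 5** *(Blending Lemma) Let $(U,V)\sim P$, and let $Y$ be the output of a $p$-contracting channel $G$ on input $(U,V)$. For any distributions $Q^0$ of $U$ and $Q^1$ of $(U,V)$, define*

$$J(u,y)=\bigl[(1-p)Q^0(u)+pQ^1(u)\bigr]\sum_vQ^1(v|u)\,G(y|u,v).$$

*Then*

$$E_{y\sim P}\,D(P_{U|y}\|J_{U|y})\le(1-p)\,D(P_U\|Q^0)+p\,D(P_{UV}\|Q^1).$$

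*If $V$ is constant, this holds for every channel $G$.*

**Proof:** We may assume that the right side is finite. Since $J$ is a probability distribution, we have

$$\begin{aligned}
E_y\,D(P_{U|y}\|J_{U|y})&\le D(P_{UY}\|J)\\
&=D\bigl(P_U\,\|\,(1-p)Q^0+pQ^1_U\bigr)+E_{u\sim P}\,D(P_{Y|u}\|J_{Y|u})\\
&\le(1-p)D(P_U\|Q^0)+pD(P_U\|Q^1_U)+p\,E_{u\sim P}\,D(P_{V|u}\|Q^1_{V|u})\\
&=(1-p)D(P_U\|Q^0)+pD(P_{UV}\|Q^1).
\end{aligned}$$

The third line uses convexity on the first term and contraction, for each fixed $u$, on the second. If $V$ is constant then $P_{Y|u}=J_{Y|u}$, and contraction is not needed. □

**Lemma 6** *Under the hypotheses of theorem 2, let $\Delta(S,F)=E\,D(P(X_S|Y_F)\|Q_{S,F})$. If $F$ is the set of all sensors, then*

$$\Delta(\{v\},F)\le(K+k)\ln q\,\Pr\nolimits_p(|C(v)|>K).$$

**Proof:** Consider a call $(S,F)$ that branches on $e$. Given $X_{S'}$, the reading $Y_e$ is independent of $Y_{F-e}$. So we can condition on $Y_{F-e}$ and apply lemma 5 with $U=X_S$ and $V=X_{S'\setminus S}$. If $e$ is private then $V$ is constant. Averaging over $Y_{F-e}$ gives

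$$\Delta(S,F)\le(1-p)\,\Delta(S,F-e)+p\,\Delta(S',F-e).$$

Now walk down the recursion tree, taking the branch $S'$ exactly when $e$ is open. No sensor is consulted twice. Hence the error at the root is at most the expected error at the leaf reached.

Along the walk we always have $S\subseteq C(v)$. If no remaining sensor reads $S$ at the leaf, the prior is the exact posterior and the error is zero. Otherwise $K<|S|\le K+k$. In that case $|C(v)|>K$, and the error is the mutual information $I(X_S;Y_F)\le(K+k)\ln q$. □

**Proof of theorem 2:** Conditioning on $X_{<v}$ gives another static problem with the same sensors. Lemma 6 therefore bounds the expected divergence of each factor $Q_v$, and the chain rule adds these bounds.

All sensors removed along one path of the recursion read a variable in one set of size at most $K$. The depth is thus at most $(d+1)K$. Each call handles tables with at most $q^{K+k}$ entries, which gives the running time.

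It remains to bound the cluster tail. Put $B=(k-1)(d-1)$ and explore $C(v)$ one shared sensor at a time. At most $d$ sensors are initially waiting. Each open sensor adds at most $k-1$ variables and $B$ waiting sensors. If $|C(v)|>K$, then at least $h=\lceil K/(k-1)\rceil$ of the first $d+hB$ sensors examined are open. For $pB<1$, Hoeffding's inequality bounds the probability of this by $e^{-\Omega(K)}$. On $\mathbb Z^2$ the critical probability is $1/2$, and the same exponential tail holds for every $p<1/2$ [10, Chapters 6 and 11]. In both cases $K=O(\log(n/\epsilon))$ suffices. □

Two more facts take us from inference to planning. Both hold for any POMDP. The first allows actions to depend on observations.

**Lemma 7** *For every policy $\mu$ and every $f\ge0$,*

$$E^\mu_{|\rho|=t}f(\rho)\le\sum_{\bar a\in A^t}E^{\bar a}_{|\rho|=t}f(\rho),$$

*where $\bar a$ ranges over fixed action sequences.*

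**Proof:** The probability of $\rho$ under $\mu$ is its probability under its own action sequence, multiplied by action probabilities that are at most one. □

The second is the value transfer argument of McAllester and Singh [13], stated for a general $\hat\beta$.

**Lemma 8** *(Value Transfer) Let $\epsilon_t=\sup_\mu E^\mu_{|\rho|=t}\|\beta(\rho)-\hat\beta(\rho)\|_1$. Then*

$$E^{\mathcal A^\delta}_{|\rho|=t}\bigl[V^*(\rho)-V^{\mathcal A^\delta}(\rho)\bigr]\le\delta+2V_{\max}\sum_{j\ge0}\gamma^j\epsilon_{t+j}.$$

*For a finite horizon the sum stops at $t+j=H$.*

**Proof:** Fix $\mu$ and $\rho$. Consider the expectation of $R(s,a)+\gamma\hat V^\mu(\rho;\langle a,o\rangle)$ given the current state $s$. This function of $s$ lies in $[0,V_{\max}]$, and its mean under $\hat\beta(\rho)$ is $\hat V^\mu(\rho)$. Comparing with its mean under $\beta(\rho)$ gives

$$|V^\mu-\hat V^\mu|(\rho)\le V_{\max}\|\beta(\rho)-\hat\beta(\rho)\|_1+\gamma\,E\,|V^\mu-\hat V^\mu|(\rho;\langle a,o\rangle),$$

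where the expectation is in the true POMDP. Iterating,

$$E^\mu_{|\rho|=t}|V^\mu-\hat V^\mu|\le V_{\max}\sum_j\gamma^j\epsilon_{t+j}.$$

Apply this to $\mathcal A^\delta$, and to the policy $\mu$ that follows $\mathcal A^\delta$ for $t$ steps and is optimal afterwards. The lemma follows because $\hat V^\mu\le\hat V^{\mathcal A^\delta}+\delta$ by theorem 1. □

We can now prove the positive half of theorem 3. Fix $t\le H$ actions. We claim that the channel from trajectories to the $t$ readings of a shared sensor is $p$-contracting. This is a known tensorization bound [14], and the proof is short. Let two distributions on trajectories have finite divergence $D$, and let $D_h$ be the divergence between the distributions of their first $h$ readings. The expected divergence between the posteriors after $h-1$ readings is $D-D_{h-1}$. Contraction gives $D_h-D_{h-1}\le\theta(D-D_{h-1})$, and so $D_t\le(1-(1-\theta)^t)D\le pD$.

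Theorem 2 now applies with alphabets of size $q^{H+1}$. It gives expected divergence at most $\epsilon$ for each action sequence, in time polynomial in $L$ and $1/\epsilon$. Passing to the final state cannot increase divergence. By lemma 7 and Pinsker's inequality, $\epsilon_t\le\sqrt{2|A|^H\epsilon}$. Lemma 8 then shows that $\mathcal A^{\delta/2}$ is $\delta$-optimal for an $\epsilon$ depending only on $\delta$, $|A|$ and $H$. □

## 6 Near Optimality for All Time

In this section we prove the positive statements of theorem 4. A node of large lag can have many descendants, so its error need not contract in one step of the recursion. But the recursion reaches large lags only by crossing many noisy transitions. We balance these effects with a weight exponential in the lag.

Assume $4\theta kd<1$, and let $d_*\ge d$ be the largest integer with $4\theta kd_*<1$. Put $\lambda=2d_*$ and $\kappa=4\theta kd_*<1$. For every $\ell$ we have

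$$\sum_{h=0}^{\ell}d^h\lambda^{\ell-h+1}\le2\lambda^{\ell+1}=4d_*\lambda^\ell.\tag{3}$$

**Lemma 9** *For every fixed action sequence, node $v$ and pattern $\sigma$,*

$$\Delta_r(v,\sigma)\equiv E\,D\bigl(P(X_v|Z^\sigma)\,\|\,Q_r(v,\sigma)\bigr)\le(\kappa^r+\lambda^{-W})\,\lambda^{\ell(v)}\ln q.$$

*Computing $Q_r(v,\sigma)$ takes at most $\lambda^{\ell(v)}(1+4d_*kq^k)^r$ calls.*

**Proof:** We use induction on $r$. A pinned node has error zero. The uniform distribution has error at most $\ln q$, which covers the cases $r=0$ and $\ell(v)\ge W$.

Otherwise, condition on the evidence outside $v_0,\dots,v_m$. The right side of (2) is a probability distribution on $(x,z_{v_0},\dots,z_{v_m})$, since each factor is a conditional distribution depending only on earlier coordinates. The output is its posterior on $x$. So $\Delta_r(v,\sigma)$ is at most the expected divergence of this joint distribution from the true one. The chain rule splits that divergence into one term for each factor, and the factor $G_v$ is exact.

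Once the value of a node is known, its reading is independent of everything else. The conditioning in the term for $v_j$ is therefore equivalent to conditioning on $Z^{\sigma_j}$. By data processing, that term is at most $E\,D(P(X_{v_j}|Z^{\sigma_j})\|\pi_j)$.

The pattern $\sigma_j$ hides $v_j$ and all its descendants. Hence the true distribution of $X_{v_j}$ is obtained by applying its transition table to the true posterior of its parents. Contraction, followed by the chain rule over the parents, gives

$$\Delta_r(v,\sigma)\le\theta\sum_{j=0}^m\sum_i\Delta_{r-1}(u_{ji},\sigma_{ji}).$$

Write $\ell=\ell(v)$. At most $d^h$ of the $v_j$ have lag $\ell-h$, and each has at most $k$ parents, of lag $\ell-h+1$. By induction and (3), the right side is at most $\kappa(\kappa^{r-1}+\lambda^{-W})\lambda^\ell\ln q$. This proves the error bound.

Each $v_j$ causes at most $kq^k$ recursive calls, counting all pinned values. The bound on the number of calls follows from (3) by the same induction. □

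**Lemma 10** *Choose $r=O(W)$ so that $\kappa^r\le\lambda^{-W}$. Then $\hat\beta(\rho)$ can be sampled in $\mathrm{poly}(L)\,e^{O(W)}$ operations, and for every policy $\mu$ and every $t$,*

$$E^\mu_{|\rho|=t}D\bigl(\beta(\rho)\|\hat\beta(\rho)\bigr)\le2n\ln q\;|A|^{\min(t,W)}\lambda^{-W}.$$

**Proof:** The running time follows from lemma 9 at lag zero. For fixed actions, lemma 9 and the chain rule bound the expected divergence by $2n\lambda^{-W}\ln q$. For $t\le W$ we conclude with lemma 7.

For $t>W$, let $\beta'$ be the distribution of the current state given both $\rho$ and the state at time $t-W$. The conditional mean of $\beta'$ given $\rho$ is $\beta(\rho)$. Convexity therefore gives $E\,D(\beta\|\hat\beta)\le E\,D(\beta'\|\hat\beta)$.

Condition on the state and history at time $t-W$. What remains is a run of $W$ steps from a known initial state under some policy, and $\beta'$ is its true belief state. The recursion never uses a reading, transition table or initial distribution at lag $W$ or more. So $\hat\beta(\rho)$ is exactly what the recursion would compute for this shorter run, and the case $t=W$ applies. □

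If $|A|\le d_*$, the bound in lemma 10 is at most $2n\,2^{-W}\ln q$ for every $t$. Taking $W=O(\log(n/\epsilon))$ makes every $\epsilon_t$ at most $\epsilon$, by Pinsker's inequality. Lemma 8 then gives the last statement of theorem 4.

For arbitrary $A$, choose $t_0$, depending only on $\delta$ and $\gamma$, so that the terms beyond $t_0$ contribute at most $\delta/4$ in lemma 8 at $t=0$. This is possible because $\epsilon_t\le2$. Taking $W=O(\log(n|A|^{t_0}/\epsilon))$ makes $\epsilon_t\le\epsilon$ for $t\le t_0$. For small enough $\epsilon$ the policy $\mathcal A^{\delta/2}$ is $\delta$-optimal, so planning is polynomial. □

## 7 Hardness Above the Threshold

In this section we prove the negative halves of theorems 3 and 4. Above the threshold a large cluster can act as a single variable, and we use such clusters to encode an LPN instance. The use of a supercritical gadget as one variable goes back to Sly's hardness proof for the hard-core model [17].

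An *array* is a system of variables and scopes whose variables are divided into cells $(i,j)$, for $1\le i\le N^2$ and $1\le j\le N+1$. Each cell has one *marked* variable. Every scope either lies within a cell or is a pair of variables from two adjacent cells. The following lemma is proved in the appendix.

**Lemma 11** *Suppose $p(k-1)(d-1)>1$. There are a constant $c>0$ and a randomized polynomial-time construction of arrays with degrees $(k,d)$, in which each marked variable lies in at most one scope, with the following property. From the construction and the outcome of $p$-percolation one can designate a core in each cell, connected by open scopes within the cell, such that:*

1. *With probability $1-o(1)$, the cores of every two adjacent cells are joined by an open path within those two cells.*
2. *The events that the marked variable belongs to the core are independent across cells, and each has probability at least $c$.*

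*For $p>1/2$, properties 1 and 2 also hold for an array that is a grid.*

Given uniform vectors $g_1,\dots,g_{N^2}\in\mathbb F_2^N$, we define a guessing problem on an array. Every variable is a pair of bits $(u,z)$. In the prior all bits are independent, and they are uniform with two exceptions. Throughout column 1 we have $z=0$. The bit $z$ of the marked variable in cell $(i,N+1)$, which we call the $i$th *noise bit*, equals one with probability $\xi$.

Each scope carries a linear function over $\mathbb F_2$:

- A scope within a cell carries the differences between its first variable and each of the others.
- A pair $(u,z),(u',z')$ from cells $(i,j)$ and $(i+1,j)$ carries $u+u'$.
- A pair $(u,z),(u',z')$ from cells $(i,j)$ and $(i,j+1)$ carries $z+g_{ij}u+z'$.

The task is to guess the *target*, which is the bit $u$ of the marked variable in cell $(1,1)$. Probabilities below include the choice of the array and of the $g_i$.

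**Lemma 12** *A computationally unbounded agent that sees the values on the open scopes can guess the target with probability at least $1/2+c/2-o(1)$.*

**Proof:** Let $X$ be the true assignment. The agent chooses any $X'$ that agrees with the observed values and has $z=0$ in column 1. All open functions vanish on $X+X'$, so $X+X'$ is constant on each core.

On an open path within cells $(i,j)$ and $(i+1,j)$, the bit $u$ of $X+X'$ is constant. On an open path within $(i,j)$ and $(i,j+1)$, the quantity equal to $z+g_{ij}u$ in the first cell and to $z$ in the second is constant. So under property 1 there is a vector $\alpha'\in\mathbb F_2^N$ such that, on the cores, $X+X'$ has $u=\alpha'_j$ in column $j\le N$ and $z=\langle g_i,\alpha'\rangle$ in cell $(i,N+1)$.

Let $I$ be the set of rows whose last marked variable is in its core. For $i\in I$, the $i$th noise bit of $X'$ is $\nu_i+\langle g_i,\alpha'\rangle$, where $\nu_i$ is that of $X$. The set $I$ is independent of $g$ and $\nu$, and $|I|\ge cN^2/2$ with probability $1-o(1)$.

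For each nonzero $h\in\mathbb F_2^N$, the bits $\nu_i+\langle g_i,h\rangle$ are independent and uniform. By Hoeffding's inequality and a union bound over $2^N$ vectors, with probability $1-o(1)$ all these words have greater weight on $I$ than $\nu$ has. The agent then finds $\alpha'$ as the unique best linear fit to the noise bits of $X'$ on $I$.

If the marked variable of cell $(1,1)$ is in its core, the agent outputs the target bit of $X'$ plus $\alpha'_1$. Otherwise it tosses a coin. □

**Lemma 13** *Suppose that a polynomial-time algorithm, given the values on all scopes, guesses the target with probability $1/2+\Omega(1)$. Then LPN can be solved in polynomial time.*

**Proof:** Take $N^2$ samples $(g_i,b_i)$ with secret $\alpha$, and build the guessing problem from the $g_i$. Let $\Phi(\alpha)$ give every variable of cell $(i,j)$ the value

$$\Bigl(\alpha_j,\ \sum_{l<j}g_{il}\alpha_l\Bigr),\qquad\text{where }\alpha_{N+1}=0.$$

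Every scope function vanishes on $\Phi(\alpha)$.

Draw $U$ from the prior and overwrite its $i$th noise bit with $b_i$ for each $i$. Put $X=U+\Phi(\alpha)$. The noise bits of $X$ are the LPN errors, its bits $z$ in column 1 are zero, and its other bits are independent and uniform. Thus, given the $g_i$, the assignment $X$ has exactly the prior distribution.

The scope values of $X$ are those of $U$, which we know. The target of $X$ is a known bit plus $\alpha_1$. We can therefore predict $\alpha_1$ with constant advantage.

Adding $\langle g_i,h\rangle$ to the labels shifts the secret by a known vector $h$, and permuting coordinates brings any bit to the first position. With fresh samples and a fresh uniform $h$ in each trial, the predictions succeed independently. A majority of $O(\log N)$ trials for each coordinate recovers $\alpha$ with high probability. □

We now finish the proof of theorem 3. Let the state be the array, drawn from the prior and never changing. At each step the sensor on each scope reports its value with probability $\theta$ and a blank otherwise. Private sensors are trivial. The actions are 0 and 1, and the reward is one when the action equals the target. This POMDP is $\theta$-contracting and has $q=4$.

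The scopes reported by time $H$ form a $p$-percolation. Tossing coins before time $H$ and then using lemma 12 earns at least $(H+1)/2+c/2-o(1)$ on average. A policy within $\delta=c/4$ of optimal must therefore be correct at a uniformly random time with probability at least

$$\frac12+\frac{c}{4(H+1)}-o(1).$$

Its observations can be simulated from the scope values, so lemma 13 applies. □

For theorem 4, take an array with $p=\theta$. The array variables have no parents and are redrawn from the prior at every step. For each scope we add a perfectly observed variable whose parents are that scope. It takes the value of the scope function with probability $\theta$ and is blank otherwise. One further, unobserved variable copies the target with probability $\theta$ and is blank otherwise. The added variables are initially blank. The reward is one when the action equals the copy. This POMDP is $\theta$-contracting, has degrees $(k,d)$, and has $q=4^{k-1}+1$.

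At each time $t\ge1$ the agent faces an independent copy of the guessing problem, and earns $\theta$ times its probability of success. For $\gamma=1/2$ the average optimal value is at least $\theta(1/2+c/2-o(1))$. A policy within $\delta=\theta c/4$ of optimal thus succeeds with probability at least $1/2+c/4-o(1)$ at a time $t$ drawn with probability $2^{-t}$. We draw such a $t$, truncated at $N$, and simulate the earlier copies from the prior. Lemma 13 applies to copy $t$. □

## 8 Conclusion and Future Work

We have answered the question of McAllester and Singh with conditions on noise and degree that make planning polynomial in the number of state variables, for any reward. For sensor-coupled POMDPs, assuming that LPN is hard, the condition is exact apart from the critical point itself. The underlying inference theorem shows that posteriors for typical observations remain tractable on every bounded-degree graph well beyond the worst-case threshold.

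Several problems remain. The threshold is sharp for the class of all $\theta$-contracting sensors, and a particular sensor may stay tractable beyond it. The exponent in our running time grows as the threshold is approached. For transition-coupled POMDPs our two bounds differ by the factor $4kd/((k-1)(d-1))$, and we do not know the exact constant. We also do not know whether the guarantee for all times needs a restriction on the number of actions.

## A Proof of Lemma 11

Both constructions use standard percolation arguments. There are $O(N^3)$ cells, so failure probabilities $e^{-\Omega(N)}$ can be summed over all cells and adjacent pairs.

**Degrees $(k,d)$.** Let $B=(k-1)(d-1)$, let $\epsilon>0$ be a small constant, and put $T=\lfloor\epsilon N\rfloor$. A cell has $N$ variables with $d$ stubs each, and a marked variable with one stub. It also has $dN+1$ slots. For each of the four sides of the cell, $3T$ slots are *ports*. The remaining slots are divided into groups of size $k$, with fewer than $k$ left unused.

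Match stubs to slots by a uniformly random bijection, independently in each cell. The variables matched to a group form a scope. The two variables matched to corresponding ports on facing sides of adjacent cells also form a scope. The degree bounds hold by construction.

We explore each cell for $T$ steps, maintaining a current cluster whose unmatched stubs are called *active*. The cluster initially consists of the marked variable. A variable is *untouched* if it has never been in the cluster and none of its stubs has been matched. One step is as follows.

1. If no stub is active, restart the cluster from an untouched variable.
2. Reveal the slot of one active stub.
3. If that slot is in a group, reveal the other $k-1$ stubs of the group and whether it is open. If it is open, add their variables to the cluster.

The core is the current cluster after $T$ steps.

Call a step *regular* if the slot is in a group whose other stubs belong to distinct untouched variables. At most $(k+1)T+1$ variables are ever touched, at most $12T+k$ slots are outside groups, and at least $dN-kT$ stubs remain unmatched. So for large $N$, given the past, a step is regular with probability at least $1-C\epsilon$, where $C$ depends only on $k$ and $d$.

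A regular step changes the number of active stubs by $B-1$ with probability $p$, and by $-1$ otherwise. No step decreases it by more than $k$, and restarts only increase it. The number of active stubs therefore dominates a random walk whose independent bounded increments have mean

$$(1-C\epsilon)(pB-1)-kC\epsilon.$$

This is positive for small $\epsilon$.

With probability at least some constant $c>0$, the walk started at one stays positive forever. There is then no restart, and the marked variable is in the core. Different cells are explored independently, which proves property 2.

By Hoeffding's inequality, with probability $1-e^{-\Omega(N)}$ the core ends with at least $c'N$ active stubs, for a constant $c'>0$. Suppose that this holds in two adjacent cells. Each step fills at most one port, so at least $T$ pairs of corresponding ports are unfilled at both ends. The unrevealed parts of the two bijections are uniform.

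Reveal $\min(T,\lfloor c'N/2\rfloor)$ of these pairs in turn. Given the past, each pair is open and receives active stubs at both ends with probability at least $p\,(c'/(4d))^2$. The two cores are thus joined with probability $1-e^{-\Omega(N)}$. This proves property 1.

**Grids.** Let each cell be a square box of side $8N$ in $\mathbb Z^2$, with a central vertex marked. We use two facts about $p>1/2$ [10, Chapter 11]. First, a given vertex lies in an infinite open cluster with positive probability. Second, a rectangle with sides between $N$ and $16N$ has open crossings in both directions with probability $1-e^{-\Omega(N)}$. The latter holds because a missing crossing requires a path of length $\Omega(N)$ in the subcritical dual percolation.

The core of a box is the open cluster within the box that crosses it in both directions, and is empty if there is none. It is unique because every horizontal crossing meets every vertical one. A lengthwise crossing of two adjacent boxes contains a crossing of each, so it meets both cores. This proves property 1.

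With probability $1-e^{-\Omega(N)}$, the four strips of width $N$ along the sides of a box all have lengthwise crossings. These crossings belong to the core and surround the center. With probability bounded away from zero, the center has an open path to the boundary of the box, and this path must meet one of the four crossings. Finally, whether the center is in the core depends only on the edges inside the box. This proves property 2. □
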